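# Identifying the best function is cheaper than minimizing it: minimax rates for stochastic best function identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best function identification (BFI): among $K$ convex functions, accessed through stochastic gradients and exact values, find the one with the smallest minimum. Existing guarantees optimize every competitive candidate to the accuracy of the comparison. We determine when this is necessary.

Consider smooth strongly convex functions of arbitrary dimension with an $(s-2)$-Hölder Hessian, $2\le s\le3$, and gradient noise of size $\sigma$ in $L^\alpha$, $\alpha>1$. With a budget of $n$ gradients and $m$ values per candidate, the minimax regret is of order
$$
\frac{\sigma^2}{n\sqrt m}+\Big(\frac{\sigma}{\sqrt n}\Big)^{s}+\frac{\sigma^2}{n^{2-2/\min\{\alpha,4\}}}.
$$
The bounds match up to constants, and the lower bounds cover all randomized algorithms. Identification can therefore be polynomially cheaper than optimization if and only if $s>2$ and $\alpha>2$. With Lipschitz Hessians and four moments, it takes $\Theta(\varepsilon^{-2/3})$ queries per candidate, while optimization takes $\Theta(\varepsilon^{-1})$. More derivatives, lighter tails and more exact values do not improve the exponent $2/3$. The upper bound is attained by F-Jack, a reduction that calls a base optimizer three times and estimates the minimum without getting close enough to attain it.

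## 1 Introduction

The BFI problem of Dorn, Katrutsa, Latypov and Soboleva [1] is a bandit problem whose arms are optimization problems. An agent divides its oracle calls among functions $f_1,\dots,f_K$ with minima $f_1^*,\dots,f_K^*$. It then names an index $J$ and suffers the regret
$$
R_B=f_J^*-\min_i f_i^*.
$$
The motivating case is model selection, where $f_i$ is the loss of the $i$-th model and training every model is too expensive.

The theory in [1] ties identification to optimization in both directions. The F-LCB algorithm uses the convergence rate of a base optimizer as its confidence width, and the lower bounds are derived from lower bounds for optimization. The BFI results there concern deterministic oracles. In the stochastic setting, where F-LCB trains on noisy gradients and reads exact objective values, only cumulative regret is bounded.

This leaves open the question that motivates the problem: does choosing among close candidates cost as much as training all of them? We answer it for smooth strongly convex functions. The contributions are as follows.

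- We find the minimax regret of stochastic BFI, jointly in the number of arms, the numbers of gradient and value queries, the smoothness and the tail index (Theorems 2 and 4). We also give gap-dependent bounds that match up to a logarithm.
- We show that the reduction from optimization fails for stochastic oracles. With Lipschitz Hessians and four moments, finding an $\varepsilon$-optimal pair of a model and its parameters takes $\Theta(\varepsilon^{-1}+K\varepsilon^{-2/3})$ queries, compared with $K\varepsilon^{-1}$ for training all candidates. A choice among $\varepsilon^{-1/3}$ models thus costs a constant factor more than training one.
- We show that training and then evaluating is optimal if $s=2$, if $\alpha\le2$, or if there are only $O(1)$ values per arm.
- We show that a polynomial saving remains when the values are accurate only to a small constant times $\varepsilon$.

**Related works.** Confidence widths taken from the learners' own rates appear in budgeted model selection [3], in F-LCB [1] and in its successor M-LCB [2]. The analysis of successive halving [4] also waits for the learning curves to resolve the gaps. In our setting, guarantees of this kind cost order $\varepsilon^{-1}$ per close arm under finite variance. Theorem 1(b) shows that a better base optimizer cannot change this.

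The closest earlier work in spirit is that of Kong and Valiant [5], continued in [6]. They estimate the best achievable loss of a linear model from too few samples to learn it, using the algebraic form of the model and assumptions on the data. Here the objective is an unknown black box, and the law of the noise may change arbitrarily with the query point.

Removing a quadratic bias with independent estimates is classical [7, 10], and the jackknife has been applied to optimal values of stochastic programs [11]. Terms of the form $(\sigma/\sqrt n)^s$ are familiar from the estimation of known smooth functionals [8]. See [9] for the jackknife in high-dimensional Z-estimation. Such results gain over the plug-in estimate when the noise is spread over many directions. We make no such assumption, and use value queries to create this property.

Several tools are borrowed. Treating a dominant subspace exactly and sampling the rest is the idea behind Hutch++ [12]. Solving a Hessian system by perturbing the objective appears in [13]. The elimination schedules are from [14]. The lower bounds use rarely informative gradients, as in [15], and a low-rank matrix hidden in a Gaussian one, as in [16].

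## 2 Problem statement

### 2.1 BFI with a stochastic oracle

An *arm* is a function $f:\mathbb R^d\to\mathbb R$ with two oracles. A *value query* at $x$ returns $f(x)$. A *gradient query* returns a vector $G(x)$, drawn with fresh randomness, such that
$$
\mathbb E\,G(x)=\nabla f(x),\qquad \mathbb E\|G(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha. \tag{1}
$$
Here $\alpha>1$ and $\sigma>0$. We count the two kinds of query separately, since an evaluation may cost much more than a training step. F-LCB uses one of each per iteration.

The dimension is finite but unrestricted, and may differ between arms. Algorithms may be adaptive and randomized, and they know the class parameters. The gap of arm $i$ is $\Delta_i=f_i^*-\min_jf_j^*$.

### 2.2 Notation for function classes

Fix $L\ge3$, $R\ge1$ and $s\in[2,3]$. The class $\mathcal F_s$ consists of the $C^2$ functions with $I\preceq\nabla^2f\preceq LI$ whose minimizer satisfies $\|x^*\|\le R$. If $s>2$, we also require
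$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|^{s-2}. \tag{2}
$$
Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Other strong convexity and Hölder constants reduce to these by rescaling $x$ and $f$. An arm is *admissible* if $f\in\mathcal F_s$ and (1) holds.

### 2.3 Notation for rates

Put $a=\min\{\alpha,4\}$. The optimization rate and the identification rate are
$$
g(n)=\frac{\sigma^2}{n^{2-2/\min\{\alpha,2\}}},\qquad
\mathcal E(n,m)=\frac{\sigma^2}{n\sqrt m}+\Big(\frac{\sigma}{\sqrt n}\Big)^s+\frac{\sigma^2}{n^{2-2/a}}.
$$
We have $\mathcal E(n,n)\asymp\Delta$ when $n$ is of order
$$
N(\Delta)=\sigma^2\Delta^{-2/s}+(\sigma^2/\Delta)^{a/(2a-2)}.
$$

Constants $c,C>0$, including those in $\asymp$, depend only on $\alpha$. In upper bounds with $\alpha<2$ they may also depend on $L$. A large threshold $n_0$ and a small threshold $\varepsilon_0\le1$ depend on $\alpha,\sigma,L,R$. None of these depends on $d$, $K$ or $m$.

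## 3 Lower bounds

A lower bound for identification needs functions that look alike and have different minimum values.

**Definition 1.** A *$(\Delta,n,m)$-hard pair* consists of two priors $\Pi_0,\Pi_1$ on admissible arms of the same dimension such that:

1. $|f^*|\le\Delta$ almost surely under $\Pi_0$, and $f^*\le-8\Delta$ almost surely under $\Pi_1$;
2. for every algorithm making at most $n$ gradient and $m$ value queries, the two laws of the transcript are within total variation distance $1/4$.

**Theorem 1 (One function).** *Let $g(n)\le c$ and $m\ge1$, and allow $n$ gradient and $m$ value queries.*

*(a) There is a $(\Delta,n,m)$-hard pair with $\Delta\asymp\mathcal E(n,m)$. Hence every estimator of $f^*$ errs by more than $3\Delta$ with probability at least $3/8$ on some admissible arm.*

*(b) Every algorithm that returns a point $\hat x$ has $f(\hat x)-f^*\ge c\,g(n)$ with probability at least $3/8$ on some admissible arm.*

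The proof is in Appendix B. Each term of $\mathcal E$ has its own cause: an uncertain gradient norm, a small well hidden at the minimizer, and curvature in directions that the gradient oracle has not yet shown.

**Theorem 2 (Minimax lower bound for BFI).** *Let $K\ge2$.*

*(a) Suppose an algorithm makes at most $T\ge Kn_0$ gradient queries and $V\ge K$ value queries. On some admissible instance, $R_B\ge c\,\mathcal E(T/K,V/K)$ with probability greater than $1/4$.*

*(b) Suppose an algorithm achieves $R_B\le\varepsilon$ with probability at least $3/4$ on every admissible instance. For any $D_2,\dots,D_K\in(\varepsilon,\varepsilon_0]$, there is an instance with $\Delta_1=0$ and $\Delta_i\in[D_i,CD_i]$ on which it makes at least $c\sum_{i\ge2}N(D_i)$ queries in expectation.*

*Proof.* Suppose each $i\ge2$ is assigned a $(\Delta^{(i)},n_i,m_i)$-hard pair. Define a random instance, with law $\mathbb P_0$, as follows. Arm 1 is $\|x\|^2$ with exact gradients. Each arm $i\ge2$ is drawn independently from its $\Pi_0$ and raised by $2\Delta^{(i)}$. Then arm 1 is optimal and $\Delta_i\in[\Delta^{(i)},3\Delta^{(i)}]$.

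Let $\mathbb P_i$ be the same law with $\Pi_1$ in place of $\Pi_0$ for arm $i$. Under $\mathbb P_i$, arm 1 has gap at least $6\Delta^{(i)}$.

Let $E_i$ be the event that the algorithm returns arm 1 after at most $n_i$ gradient and $m_i$ value queries to arm $i$. A one-arm algorithm can decide $E_i$ within this budget by simulating the other arms. Hence
$$
\mathbb P_0(E_i)\le\mathbb P_i(E_i)+1/4. \tag{3}
$$

(a) Use the same pair for all arms, with $n_i=\lceil32T/K\rceil$, $m_i=\lceil32V/K\rceil$ and $\Delta^{(i)}=\Delta\asymp\mathcal E(T/K,V/K)$. At most $K/16$ arms can exceed one of their two budgets. So some $i\ge2$ does so with $\mathbb P_0$-probability at most $1/8$. If $R_B<\Delta$ held with probability at least $3/4$ on every instance, we would have $\mathbb P_0(E_i)\ge5/8$ and $\mathbb P_i(E_i)\le1/4$. This contradicts (3).

(b) By Theorem 1(a), we can choose $n_i=m_i\ge cN(D_i)$ with $\Delta^{(i)}\in[D_i,CD_i]$. Correctness gives $\mathbb P_i(E_i)\le1/4$, so $\mathbb P_0(E_i)\le1/2$. Under $\mathbb P_0$, arm 1 is returned with probability at least $3/4$. Thus arm $i$ receives more than $n_i$ queries with probability at least $1/4$. Sum over $i$, and fix an instance whose expected cost is at least the average. ∎

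**Remark 1.** For $\alpha>4$, the last term of $\mathcal E$ is attained with almost surely bounded noise. The functions used are $C^\infty$, with derivatives of each order at least two bounded independently of $d$ and $n$ (Lemma 4). The rate $n^{-3/2}$ is therefore a barrier for every order of smoothness, every tail index and every $m$.

**Remark 2.** Strong convexity is needed for any polynomial saving. Let $t=C\sqrt{g(n)}\le1$. Take a hard pair for the noise level $\sigma/t$, for which $\Delta$ is of constant order, and multiply its functions and oracles by $t$. The resulting convex functions satisfy (1) and (2), and they force an error of order $\sigma n^{-1+1/\min\{\alpha,2\}}$. Up to logarithms, this is the stochastic term of the optimization rate for smooth convex functions [17].

## 4 F-Jack algorithm

Like F-LCB, our method uses an optimizer as a black box.

**Definition 2.** A *base optimizer* $\mathcal A(\psi,x,n)$ makes $n\ge n_0$ gradient queries to $\psi$ and returns a point $y$. Whenever $\psi$ is 1-strongly convex and $L$-smooth, its minimizer is within $2R$ of $x$, and (1) holds, it guarantees $\psi(y)-\psi^*\le Cg(n)$ with probability at least $0.99$.

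SGD is a base optimizer (Appendix A). If $s=2$ or $\alpha\le2$, then $g(n)\le\mathcal E(n,m)$, so evaluating $f$ at its output already matches Theorem 1. Sections 4.1 and 4.2 treat the remaining case $s>2$, $\alpha>2$. There we put
$$
r=\frac{\sigma}{\sqrt n},\qquad \varphi=\frac{\sigma^2}{n\sqrt m}+\frac{\sigma^2}{n^{2-2/a}},
$$
so that $g(n)=r^2$ and $\mathcal E(n,m)=\varphi+r^s$.

We also allow inexact values. The value oracle may return $\tilde f(x)$, where $\tilde f$ is any fixed function with $|\tilde f-f|\le\tau$. With exact values, $\tau>0$ can be taken as small as we like.

> **Algorithm 1: F-Jack**
>
> **Require:** base optimizer $\mathcal A$, integers $1\le m\le n$, and $\lambda=r^{-1/2}$.
>
> 1. Compute $x_0=\mathcal A(f,0,n)$.
> 2. For $j=1,2$, using fresh queries:
>    - compute the gradient estimate $\hat G_j$ of Section 4.1 at $x_0$;
>    - compute $y_j=\mathcal A\big(f-\lambda\langle\hat G_j,\cdot\rangle,\ x_0,\ n\big)$;
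>    - set $x_j=x_0-(y_j-x_0)/\lambda$.
> 3. Return $\hat f=2\tilde f\big(\tfrac{x_1+x_2}{2}\big)-\tfrac12\big(\tilde f(x_1)+\tilde f(x_2)\big)$.

The idea is easiest to see for a quadratic with Hessian $H$. Line 3 then returns $f^*+\frac12(x_1-x^*)^\top H(x_2-x^*)$. The two errors cannot be made short, but it is enough to make them nearly orthogonal. Independent errors are nearly orthogonal when their covariance has small Frobenius norm.

The gradient estimate below has this property for every noise law satisfying (1). The tilted run performs an approximate Newton step, which passes the property on to $x_j$. Table 1 summarizes the resulting costs.

**Table 1.** Order of the number of queries per function for accuracy $\varepsilon$, with $\sigma,L,R$ fixed and both kinds of query counted. All entries are tight.

| Smoothness | Noise | Optimization | Identification |
|---|---|---|---|
| any $s$ | $\alpha\le2$ | $\varepsilon^{-\alpha/(2\alpha-2)}$ | $\varepsilon^{-\alpha/(2\alpha-2)}$ |
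| $s=2$ | $\alpha\ge2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $2<s\le3$ | $2<\alpha<4$ | $\varepsilon^{-1}$ | $\varepsilon^{-\max\{2/s,\ \alpha/(2\alpha-2)\}}$ |
| $2<s\le3$ | $\alpha\ge4$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/s}$ |

### 4.1 Gradient estimate

At a point $x$, draw independent batch means $\bar G_0,\dots,\bar G_m$, each of $b=\lceil n/m\rceil$ gradients. Let $P_k$ be the orthogonal projector onto the span of $\bar G_1-\bar G_0,\dots,\bar G_k-\bar G_0$, with $P_0=0$. Consider
$$
G^\circ=\frac1m\sum_{k=1}^m\Big[P_{k-1}\nabla f(x)+(I-P_{k-1})\bar G_k\Big]. \tag{4}
$$
Thus each batch is used only in directions orthogonal to those seen before it.

Formula (4) needs the derivatives of $f$ along at most $m-1$ Gram–Schmidt unit vectors $u$. We define $\hat G$ by replacing each derivative with
$$
\frac{\tilde f(x+hu)-\tilde f(x-hu)}{2h},\qquad h=\tau^{1/s}.
$$
By (2), each replacement errs by at most $h^{s-1}+\tau/h$. Hence
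$$
\|\hat G-G^\circ\|\le2\iota,\qquad\text{where }\iota=\sqrt m\,\tau^{1-1/s}. \tag{5}
$$
The cost is $(m+1)b\le4n$ gradients and at most $2(m-1)$ values.

**Lemma 1.** *The error $\xi=G^\circ-\nabla f(x)$ has mean zero. Its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma\le r^2$ and $\|\Sigma\|_F\le C\varphi$.*

*Proof.* Put $\zeta_k=\bar G_k-\nabla f(x)$. Then $\xi=m^{-1}\sum_{k\ge1}(I-P_{k-1})\zeta_k$ is a sum of martingale differences. So $\mathbb E\xi=0$ and $\operatorname{tr}\Sigma\le\sigma^2/(mb)\le r^2$.

Let $U_k=(I-P_{k-1})(\bar G_k-\bar G_0)$. Given the earlier batches, $(I-P_{k-1})\zeta_k$ equals $U_k$ minus its conditional mean. Therefore
$$
0\preceq\Sigma\preceq m^{-2}\,\mathbb E\sum_kU_kU_k^\top.
$$
The $U_k$ are Gram–Schmidt residuals, so they are pairwise orthogonal. The Frobenius norm is convex, and it is monotone on positive semidefinite matrices. Hence
$$
\|\Sigma\|_F\le m^{-2}\,\mathbb E\Big(\sum_k\|U_k\|^4\Big)^{1/2}. \tag{6}
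$$

Condition (1) also holds with exponent $a\in(2,4]$. Split the noise $z$ of a single query as $z'+z''$, where $z'$ is the centered version of $z\,\mathbf 1\{\|z\|\le\sigma n^{1/a}\}$. Then
$$
\mathbb E\|z'\|^2\le\sigma^2,\qquad \mathbb E\|z'\|^4\le16\sigma^4n^{4/a-1},\qquad \mathbb E\|z''\|^2\le\sigma^2n^{2/a-1}.
$$
For the corresponding batch means $\zeta_k'$ and $\zeta_k''$, expanding the powers gives
$$
\mathbb E\|\zeta_k'\|^4\le\frac{3\sigma^4}{b^2}+\frac{16\sigma^4n^{4/a-1}}{b^3},\qquad
\mathbb E\|\zeta_k''\|^2\le\frac{\sigma^2n^{2/a-1}}{b}.
$$
Since $\|U_k\|\le\|\zeta_0\|+\|\zeta_k'\|+\|\zeta_k''\|$, the triangle inequality in $\ell_4$ yields
$$
\Big(\sum_k\|U_k\|^4\Big)^{1/2}\le3\sqrt m\,\|\zeta_0\|^2+3\Big(\sum_k\|\zeta_k'\|^4\Big)^{1/2}+3\sum_k\|\zeta_k''\|^2.
$$
By Jensen's inequality and $b\ge n/m$, the right side has expectation at most $C\sigma^2(m^{3/2}/n+m^2n^{2/a-2})=Cm^2\varphi$. Substituting into (6) completes the proof. ∎

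### 4.2 Estimating the minimum

**Theorem 3.** *Let $s>2$, $\alpha>2$, $n\ge n_0$, $1\le m\le n$ and $\iota\le r$. F-Jack makes at most $11n$ gradient and $4m$ value queries. With probability at least $0.9$,*
$$
|\hat f-f^*|\le C\big(\mathcal E(n,m)+\tau+m\tau^{2-2/s}\big).
$$

*Proof.* The query counts follow from Section 4.1. Translate the coordinates so that $x^*=0$. Put $H=\nabla^2f(0)$ and $\|x\|_H^2=x^\top Hx\ge\|x\|^2$. By (2),
$$
\big|f(x)-f^*-\tfrac12\|x\|_H^2\big|\le\|x\|^s,\qquad \|\nabla f(x)-Hx\|\le\|x\|^{s-1}. \tag{7}
$$
On the unit ball, $H\preceq\nabla^2f(x)+I\preceq2\nabla^2f(x)$. So if $\psi$ is $f$ plus a linear function, and both $y$ and the minimizer $y^*$ of $\psi$ lie in the unit ball, then
$$
\|y-y^*\|_H^2\le4(\psi(y)-\psi^*). \tag{8}
$$
Below we discard eight events, each of probability at most $0.01$. The choice of $n_0$ makes $r$ smaller than any constant we need.

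*Step 1: the first run and the gradient estimates.* Outside one event, $f(x_0)-f^*\le Cr^2$. Strong convexity and (8) then give $\|x_0\|_H\le Cr$.

Let $\xi_j$ be the error of Lemma 1 in branch $j$. Outside two more events, $\|\xi_j\|\le10r$. By (5), (7) and $s-1\ge s/2$,
$$
\hat G_j=Hx_0+\xi_j+\rho_j,\qquad \|\rho_j\|\le C(r^{s/2}+\iota)\le Cr.
$$

*Step 2: the tilted runs.* Let $\psi_j=f-\lambda\langle\hat G_j,\cdot\rangle$, with minimizer $y_j^*$, and put
$$
z_j=\lambda H^{-1}\hat G_j=\lambda\big(x_0+H^{-1}(\xi_j+\rho_j)\big).
$$
Then $\|z_j\|\le C\sqrt r$. Since $\nabla\psi_j(z_j)=\nabla f(z_j)-Hz_j$, (7) gives $\|\nabla\psi_j(z_j)\|\le Cr^{(s-1)/2}$. By strong convexity,
$$
\|z_j-y_j^*\|\le Cr^{(s-1)/2},\qquad \psi_j(z_j)-\psi_j^*\le Cr^{s-1}.
$$
In particular, $y_j^*$ is within $2R$ of $x_0$, so Definition 2 applies. Outside two more events, $\psi_j(y_j)-\psi_j^*\le Cr^2\le Cr^{s-1}$.

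The points $z_j,y_j^*,y_j$ all lie in the unit ball. Applying (8) twice gives $\|y_j-z_j\|_H\le Cr^{(s-1)/2}$. Now define $w_j=x_j+H^{-1}\xi_j$. By the definitions of $x_j$ and $z_j$,
$$
w_j=-H^{-1}\rho_j+\frac{z_j-y_j+x_0}{\lambda}.
$$
Using $1/\lambda=\sqrt r$ and $s\le3$, we obtain
$$
\|w_j\|_H\le C(r^{s/2}+\iota),\qquad \|x_j\|\le Cr. \tag{9}
$$

*Step 3: the output.* Applying (7) at the three evaluation points gives
$$
\big|\hat f-f^*-\tfrac12x_1^\top Hx_2\big|\le Cr^s+3\tau.
$$
Moreover,
$$
x_1^\top Hx_2=\xi_1^\top H^{-1}\xi_2-\xi_1^\top w_2-\xi_2^\top w_1+w_1^\top Hw_2.
$$
Given $x_0$, the pairs $(\xi_1,w_1)$ and $(\xi_2,w_2)$ are independent. With $\Sigma$ the covariance from Lemma 1 at $x_0$,
$$
\mathbb E\big[(\xi_1^\top H^{-1}\xi_2)^2\mid x_0\big]=\operatorname{tr}(\Sigma H^{-1}\Sigma H^{-1})\le\|\Sigma\|_F^2,
$$
$$
\mathbb E\big[(\xi_1^\top w_2)^2\mid x_0,w_2\big]\le\|\Sigma\|_F\|w_2\|^2.
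$$
The same bound holds with the indices exchanged. By Markov's inequality, outside three more events,
$$
|x_1^\top Hx_2|\le C\varphi+C\sqrt\varphi\,(\|w_1\|+\|w_2\|)+\|w_1\|_H\|w_2\|_H.
$$
By (9), this is at most $C(\varphi+r^s+\iota^2)$. ∎

### 4.3 BFI

We return to exact values and to general $s$ and $\alpha$.

**Corollary 1.** *Let $n\ge n_0$, $m\ge1$ and $\delta\le1/4$. With $Cn\log(1/\delta)$ gradient and $Cm\log(1/\delta)$ value queries, one can estimate $f^*$ within $C\mathcal E(n,m)$ with probability at least $1-\delta$.*

*Proof.* If $s=2$ or $\alpha\le2$, use $f(\mathcal A(f,0,n))$. Otherwise use F-Jack with $\min\{m,n\}$ in place of $m$ and with $\tau$ sufficiently small. Capping $m$ loses only a constant, because $\sigma^2n^{-3/2}$ is at most the last term of $\mathcal E$. Take the median of $C\log(1/\delta)$ independent runs. ∎

**Theorem 4 (Upper bound for BFI).** *Let $\delta\le1/4$.*

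*(a) For $n\ge n_0$ and $m\ge1$, there is an algorithm that uses $CKn\log(1/\delta)$ gradient and $CKm\log(1/\delta)$ value queries and achieves $R_B\le C\mathcal E(n,m)$ with probability at least $1-\delta$.*

*(b) Let $i^*$ be an optimal arm and $\bar\Delta_i=\min\{\varepsilon_0,\max\{\Delta_i,\varepsilon\}\}$. There is an algorithm that, without knowing the gaps and with probability at least $1-\delta$, achieves $R_B\le\varepsilon$ using at most*
$$
C\sum_{i\ne i^*}N(\bar\Delta_i)\,\log\frac{K\log(8/\bar\Delta_i)}{\delta}
$$
*queries.*

*Proof.* We insert Corollary 1 into the two schedules of [14].

(a) In round $\ell=1,2,\dots$, estimate every surviving arm with parameters $n_\ell=\lceil(3/2)^\ell n\rceil$, $m$ and $\delta_\ell=\delta2^{-\ell}/3$. Let $e_\ell=C\mathcal E(n_\ell,m)$ be the resulting accuracy. Keep the half of the arms with the smallest estimates, rounding up, and stop when one arm remains. At most $4K2^{-\ell}$ arms enter round $\ell$, which gives the query bounds.

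Suppose the best minimum among the survivors increases by more than $2e_\ell$ in round $\ell$. Then either the estimate of the best entering arm failed, or the estimates of all kept arms failed. The first event has probability at most $\delta_\ell$. The second has probability at most $2\delta_\ell$, by Markov's inequality for the number of failures.

So $R_B\le2\sum_\ell e_\ell$ with probability at least $1-\delta$. Every term of $\mathcal E$ decays at least as fast as $n^{-\min\{1,2-2/\alpha\}}$, so this sum is at most $C\mathcal E(n,m)$.

(b) In round $\ell$, estimate every surviving arm within $e_\ell=\varepsilon_02^{-\ell}$, with failure probability $\delta/(2K\ell^2)$. This costs $CN(e_\ell)\log(2K\ell^2/\delta)$ queries per arm. Discard the arms whose estimate exceeds the smallest one by more than $2e_\ell$. Stop when one arm remains or $2e_\ell\le\varepsilon$, and return the arm with the smallest estimate.

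With probability at least $1-\delta$, all estimates are accurate. Then $i^*$ is never discarded, the returned arm has gap at most $\varepsilon$, and arm $i$ is discarded once $4e_\ell<\Delta_i$. Arm $i^*$ takes part in no more rounds than its last competitor. Summing the geometrically growing costs gives the bound. ∎

Theorems 2(a) and 4(a) together show that, for $T\ge CKn_0$ and $V\ge CK$, **the minimax regret at confidence $3/4$ is of order $\mathcal E(T/K,V/K)$.**

**Corollary 2 (Selection and training).** *Let $s=3$ and $\alpha\ge4$, and fix $\sigma,L,R$. For small $\varepsilon$, the number of queries needed to return a pair $(J,\hat x)$ with $f_J(\hat x)\le\min_if_i^*+\varepsilon$, with probability at least $3/4$, is*
$$
\Theta\big(\varepsilon^{-1}+K\varepsilon^{-2/3}\big).
$$

*Proof.* For the upper bound, apply Theorem 4(a) with $m=n$ of order $\varepsilon^{-2/3}$ and $\delta=1/8$. Then run the base optimizer on the chosen arm.

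For the lower bound, any such pair has $R_B\le\varepsilon$, so Theorem 2(a) gives the second term. Theorem 1(b) gives the first, when the other arms are fixed functions with much larger minima. ∎

**Corollary 3 (Inexact values).** *In the setting of Corollary 2, suppose the values are accurate only to $\tau=c\varepsilon$. Then $O(K\varepsilon^{-5/6}\log K)$ queries suffice for $R_B\le\varepsilon$ with probability at least $3/4$.*

*Proof.* Take $m=\lceil\varepsilon^{-1/3}\rceil$ and $n=\lceil C\sigma^2\varepsilon^{-5/6}\rceil$. For small $\varepsilon$ we have $m\le n$ and $\iota^2\le2c^{4/3}\varepsilon\le r^2$. With $c$ small and $C$ large, Theorem 3 gives error at most $\varepsilon/2$. Take the median of $O(\log K)$ runs for each arm, and return the arm with the smallest median. ∎

## 5 Conclusion and limitations

The cost of stochastic BFI is governed by the estimation of minimum values, and this rate can differ from the convergence rate of the best optimizer. With $m$ evaluations per model, the number of training steps needed for selection falls by a factor of order $\sqrt m$, until smoothness or the tails of the noise stop the gain. Under the moment assumption $\alpha\le2$ used in [1], no such gain exists.

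**Limitations.** The rates are minimax over all dimensions, and the hard instances have dimension larger than the value budget. In low dimension, finite differences alone are faster. The gap-dependent lower bound concerns the worst instance with gaps of a given order. We treat unconstrained problems with known class parameters, and we do not claim that the exponent $5/6$ in Corollary 3 is optimal. The results are theoretical, and the constants have not been optimized.

## Appendix A. Base optimizers

For $\alpha\ge2$ we use the main theorem of [18]. Let $\psi$ be 1-strongly convex and $L$-smooth, with gradient variance at most $\sigma^2$ and initial distance $D$. Then SGD with suitable steps and averaging returns $y$ with
$$
\mathbb E\psi(y)-\psi^*\le64LD^2e^{-n/(4L)}+36\sigma^2/n.
$$
Markov's inequality gives Definition 2.

For $\alpha<2$ we include the standard argument (cf. [19]). Run SGD with step $2/u$ at time $t\ge0$, where $u=t+2L$, and put $e_t=\mathbb E\|x_t-x^*\|^\alpha$. The noiseless step contracts the distance to $x^*$ by the factor $1-2/u$. The inequality
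$$
\|y+z\|^\alpha\le\|y\|^\alpha+\alpha\|y\|^{\alpha-2}\langle y,z\rangle+2\|z\|^\alpha
$$
then gives $e_{t+1}\le(1-2/u)e_t+8\sigma^\alpha u^{-\alpha}$. Multiplying by $u(u-1)$ and telescoping yields $e_n\le C\sigma^\alpha n^{1-\alpha}$ for $n\ge n_0$. Markov's inequality and $L$-smoothness give Definition 2.

## Appendix B. Proof of Theorem 1

Throughout, $g(n)\le c$, so also $\sigma^2/n\le c$. Fix a cutoff $\chi:\mathbb R^d\to[0,1]$ that is a smooth function of $\|x\|^2$, equals 1 for $\|x\|\le1/2$, and vanishes for $\|x\|\ge1$. Its derivatives of each order are bounded independently of $d$.

We will condition priors on events of probability at least $1-p$. This changes the law of any transcript by at most $p$ in total variation.

### B.1 Gaussian instances

For a parameter $v>0$, let
$$
f_\theta(x)=\|x\|^2-2\langle\theta,x\rangle+vd,\qquad\text{so that } x^*=\theta,\quad f_\theta^*=vd-\|\theta\|^2.
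$$
The gradient noise is $\mathcal N(0,\omega^2I)$ with $\omega^2=c_1\sigma^2/d$. For a small $c_1=c_1(\alpha)$, condition (1) holds.

A gradient query is equivalent to an observation $\theta+\mathcal N(0,\omega^2I/4)$, wherever it is made. We reveal all $n$ observations in advance. Their mean is $Z=\theta+\mathcal N(0,\nu I)$, with $\nu=\omega^2/(4n)$. Their deviations from $Z$ are independent of $(\theta,Z)$ and can be treated as internal randomness.

A value query reveals $\langle\theta,x\rangle$. We may therefore assume that value queries are made along adaptively chosen orthonormal vectors $e_1,\dots,e_m$. Under a prior $\mathcal N(0,v'I)$,
$$
\theta\mid Z\ \sim\ \mathcal N(pZ,\ p\nu I),\qquad p=\frac{v'}{v'+\nu}. \tag{10}
$$
After any number of value queries, the component of $\theta$ orthogonal to the queried directions still follows the projection of this law.

**Lemma 2.** *There is a hard pair with $\Delta\asymp\sigma^2/(n\sqrt m)$.*

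*Proof.* Put $\kappa=10^{-8}$, $d=m/\kappa$, $\eta=300/\sqrt d$ and $v=\kappa\nu$. Take the priors $\mathcal N(0,v_0I)$ and $\mathcal N(0,v_1I)$, where $v_0=v$ and $v_1=(1+\eta)v$. Let
$$
\Delta=\eta vd/9\asymp\sigma^2/(n\sqrt m).
$$

For variances $u_1\ge u_0$,
$$
\mathrm{KL}\big(\mathcal N(\mu_0,u_0)\,\|\,\mathcal N(\mu_1,u_1)\big)\le\frac14\Big(\frac{u_1}{u_0}-1\Big)^2+\frac{(\mu_0-\mu_1)^2}{2u_0}.
$$
So $Z$ contributes at most $d\eta^2\kappa^2/4$ to the divergence between the transcripts. The coefficients in (10) satisfy $1\le p_1/p_0\le1+\eta$. Hence the $t$-th value query contributes at most
$$
\frac{\eta^2}4+\frac{\eta^2p_0\langle e_t,Z\rangle^2}{2\nu}.
$$
We have $\sum_t\langle e_t,Z\rangle^2\le\|Z\|^2$ and $p_0\,\mathbb E_0\|Z\|^2=vd$. By the chain rule, the total divergence is at most
$$
\eta^2\big(d\kappa^2/4+m/4+d\kappa/2\big)<10^{-3}.
$$
By Pinsker's inequality, the total variation distance is below $0.03$.

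Under prior $i$, the variance of $\|\theta\|^2$ is at most $8v^2d<\Delta^2/100$. Condition this prior on $|\|\theta\|^2-v_id|\le\Delta$, which has probability at least $0.99$. Then $|f^*|\le\Delta$ for $i=0$, and $f^*\le-8\Delta$ for $i=1$. Also $\|\theta\|^2\le C\sigma^2/n\le1$, so the arms are admissible. ∎

**Lemma 3.** *There is a hard pair with $\Delta\asymp(\sigma/\sqrt n)^s$. Moreover, Theorem 1(b) holds for $\alpha\ge2$.*

*Proof.* Take $v=\nu$, $\theta\sim\mathcal N(0,vI)$ and $\rho^2=vd/8$. Note that $\rho^2\asymp\sigma^2/n$ does not depend on $d$. We let $d\to\infty$ with $n$ and $m$ fixed.

By (10), at every moment the posterior of $\theta$ is Gaussian, with variance $v/2$ in at least $d-m$ orthogonal directions. A noncentral chi-square variable stochastically dominates the central one. So any point chosen by the algorithm is within $\rho$ of $\theta$ with conditional probability at most $\mathbb P(Q\le d/4)$, where $Q$ is chi-square with $d-m$ degrees of freedom. This probability tends to zero.

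By a union bound, with probability $1-o(1)$ neither a query nor the output point enters the ball $B(\theta,\rho)$. Now put $\Delta=c_2\rho^s$ and condition on $|\|\theta\|^2-vd|\le\Delta$, which also has probability $1-o(1)$. The functions $f_\theta$ are then admissible, and they form $\Pi_0$. Since $f_\theta(\hat x)-f_\theta^*=\|\hat x-\theta\|^2$, this proves the claim about optimization.

For $\Pi_1$, use the same $\theta$ and the same noise with the function
$$
f_\theta(x)-9\Delta\,\chi\big((x-\theta)/\rho\big).
$$
Its minimizer is $\theta$, and its minimum is at most $-8\Delta$. The Hessian of the added term has norm at most $C\Delta/\rho^2\le Cc_2$. Between $x$ and $y$ it changes by at most
$$
C\Delta\rho^{-2}\min\{1,\|x-y\|/\rho\}\le Cc_2\|x-y\|^{s-2}.
$$
So the function is in $\mathcal F_s$ for small $c_2$. The two transcripts coincide until a query enters $B(\theta,\rho)$, and hence their distance is $o(1)$. ∎

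### B.2 Hidden curvature

**Lemma 4.** *There is a hard pair with $\Delta\asymp\sigma^2n^{-2+2/a}$. If $\alpha>4$, its gradient noise is bounded by $\sigma$ almost surely.*

*Proof.* **The functions.** Put $p=10^{-7}/n$. Let $k=10^5$ if $\alpha\le4$, and $k=1/(2p)$ if $\alpha>4$. With small constants $c_3$ and $\kappa$, put
$$
\beta=c_3\,\sigma\,p^{1-1/\alpha}k^{-1/\alpha}.
$$
In both cases,
$$
\beta^2\sqrt k\asymp\sigma^2n^{-2+2/a},\qquad \beta\sqrt k\le C\sqrt{g(n)}. \tag{11}
$$
We again let $d\to\infty$ with everything else fixed. Draw the following independently:

- vectors $v_1,\dots,v_k\sim\mathcal N(0,I/d)$;
- a $d\times d$ matrix $W$ with independent $\mathcal N(0,1/d)$ entries;
- bits $b_1,\dots,b_k$, with mean $1/2$ under prior 0 and mean $1/2+54/\sqrt k\le3/4$ under prior 1.

Define $f(x)=\|x\|^2+\sum_{j=0}^kh_j(x)$, where
$$
h_0(x)=d^{-1/4}\chi(x)\,x^\top Wx,\qquad
h_j(x)=\chi(x)\big(2\beta\langle v_j,x\rangle-\kappa b_j\langle v_j,x\rangle^2\big)\quad(j\ge1).
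$$
The term $h_0$ has a negligible effect on the minimum. Its role is to stop exact values from revealing the bits.

Call the draw *good* if $\|W\|\le3$, the Gram matrix of the $v_j$ is within $d^{-1/4}$ of the identity, and $\sum_jb_j$ is within $5\sqrt k$ of its mean. For large $d$, this has probability at least $0.98$ under either prior.

For a good draw, $\sum_jh_j$ is $\chi$ times a quadratic polynomial. Its linear part has norm at most $4\beta\sqrt k$, and its quadratic part has norm at most $2\kappa+3d^{-1/4}$. By (11), we can choose the constants so that the second and third derivatives of $\sum_jh_j$ have norm at most $1/2$, and so that $\|x^*\|\le\|\nabla f(0)\|<1/2$. Then $f\in\mathcal F_s$ for every $s\in[2,3]$.

Since $\chi=1$ near $x^*$, the minimum is that of a quadratic:
$$
f^*=-\sum_{j=1}^k\frac{\beta^2}{1-\kappa b_j}+o(1)=-\beta^2k-u\sum_jb_j+o(1),\qquad u=\frac{\kappa\beta^2}{1-\kappa}.
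$$
Add the constant $\beta^2k+uk/2$ to $f$, and put $\Delta=6u\sqrt k$. Good draws then have $|f^*|\le\Delta$ under prior 0, and $f^*\le-54u\sqrt k+\Delta=-8\Delta$ under prior 1. By (11), $\Delta$ has the required order.

**The oracle.** Call an index $j\ge1$ *quiet* at $x$ if $|\langle v_j,x\rangle|\le\beta$ or $\|x\|\ge1$. Index 0 is always quiet. For good draws and large $d$, every quiet index has $\|\nabla h_j(x)\|\le C\beta$.

At each gradient query, draw a label $Y$. It equals each of $0,\dots,k$ with probability $p$, and is empty otherwise. Return
$$
G(x)=2x+\sum_{j\text{ not quiet}}\nabla h_j(x)+\frac1p\sum_{j\text{ quiet}}\mathbf 1\{Y=j\}\nabla h_j(x).
$$
This is unbiased. The last term has $\alpha$-th moment at most $(k+1)p\,(C\beta/p)^\alpha\le(Cc_3\sigma)^\alpha$. Centering at most doubles its $L^\alpha$ norm, so (1) holds for small $c_3$. If $\alpha>4$, then $\beta/p\le2c_3\sigma$, and the noise is bounded by $\sigma$.

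**Indistinguishability.** We work with the unconditioned priors. Reveal in advance the labels $Y_1,\dots,Y_n$ of all gradient queries. Let $S$ be the set of indices $j\ge1$ among them, and also reveal $(v_j,b_j)$ for $j\in S$. Put
$$
A=d^{-1/4}W-\kappa\sum_{j\notin S}b_jv_jv_j^\top.
$$

Consider the following simulation of the $q=n+m$ queries. At query $t$, extend an orthonormal system to $e_1,\dots,e_t$ so that its span contains the query point. Reveal $\langle v_j,e_t\rangle$ for $j\notin S$, and then the entries $e_i^\top Ae_t$ and $e_t^\top Ae_i$ for $i\le t$.

These data determine the value of $f$ at the query point. They also determine the gradient answer, provided that its label is not 0 and every $j\notin S$ is quiet. Otherwise we say that the simulation fails, and it returns an arbitrary fixed answer.

Given the bits and the advance information, the revealed data are equivalent to adaptively chosen orthonormal linear measurements of the Gaussian vector $\big((v_j)_{j\notin S},W\big)$. So at each step, the new numbers $\langle v_j,e_t\rangle$ and the new entries of $W$ are independent $\mathcal N(0,1/d)$ variables. This has two consequences.

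First, any query point $x$ in the unit ball satisfies $\langle v_j,x\rangle^2\le\sum_{t\le q}\langle v_j,e_t\rangle^2$. For $j\notin S$ the right side has mean $q/d\to0$. So the simulation fails with probability at most $np+o(1)=10^{-7}+o(1)$.

Second, each of the $q^2$ revealed entries of $A$ is conditionally Gaussian with variance $d^{-3/2}$. Its conditional mean is
$$
-\kappa\sum_{j\notin S}b_j\langle v_j,e_i\rangle\langle v_j,e_t\rangle,
$$
which has second moment at most $3k^2/d^2$. By the chain rule, setting all bits outside $S$ to zero changes the law of the simulation by a divergence of at most $\frac32q^2k^2d^{-1/2}=o(1)$.

After this change, the simulation depends on the prior only through $(b_j)_{j\in S}$. For $0\le y\le1/4$, the divergence of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/2+y)$ is at most $4y^2$. Since $\mathbb E|S|\le knp$, the divergence between the two modified simulations is at most
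$$
knp\cdot\frac{4\cdot54^2}{k}<0.002.
$$
By Pinsker's inequality, the two real transcripts are within total variation distance $0.04$ for large $d$. Conditioning both priors on good draws adds at most $0.04$. ∎

### B.3 Completion of the proof

Among the three pairs of Lemmas 2–4, take the one with the largest $\Delta$. It has $\Delta\asymp\mathcal E(n,m)$. An estimate within $3\Delta$ of $f^*$ identifies the prior, so the two failure probabilities sum to at least $3/4$. This proves (a).

Part (b) for $\alpha\ge2$ is contained in Lemma 3. For $\alpha<2$ we have $\mathcal E(n,m+1)\ge g(n)$, and (b) follows by applying (a) to the estimator $f(\hat x)$, which uses one more value query. ∎
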